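# The Price of a Cover-Up: How Much Adversarial Missingness Does It Take to Hide One Causal Edge?

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who cannot alter signed data can still mislead causal structure learning by withholding entries. To hide an edge, it must also hide the dependence that the edge induces between distant variables. This work asks how many entries per record this takes, and whether it takes more than forgery would. For every symmetric binary causal model on a tree with edge correlations bounded away from one, both costs are determined up to constant factors by the same explicit integral. On the $b$-ary tree with edge correlation $\theta$, the cost stays bounded as the tree grows exactly when $b^3\theta^4<1$. This transition lies strictly between the uniqueness and Kesten–Stigum thresholds. If the omissions must also look completely random, the transition moves to $b\theta=1$. For general discrete models, the localized rejection sampling attack is shown to fail, and a repaired attack is given whose cost is dimension-free under bounded total influence.

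## 1 Introduction and Threat Model

Koyuncu, Gittens, Yener and Yung [1] introduced *adversarial missingness* (AM). An adversary holds signed records drawn from a structural causal model (SCM). It may hide entries but may not change them. A modeler fits an SCM to the remaining entries by maximum likelihood, treating the missingness as ignorable. The basic goal of the adversary is to remove one edge from the fitted graph.

The edge involves two variables, but it correlates everything on one side of it with everything on the other. We ask how far the cover-up must extend. The natural benchmark is a *forger*, who may overwrite entries at will. The ratio of the two costs measures the protection that signatures provide.

**Contributions.** This work (i) shows that masking only near the edge cannot succeed in general, and repairs the localized attack of [1] (Section 4); (ii) determines the cost of hiding any edge of any symmetric binary tree, and shows that it is comparable to the cost of forgery (Section 5); and (iii) derives the phase diagram of regular trees, with a transition at $\theta=b^{-3/4}$ (Section 6). The results concern the population objective of a modeler who may fit any SCM on the given finite alphabets.

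**Notation.** The true and adversarial distributions are $P$ and $Q$, with DAGs $\mathcal G_p$ and $\mathcal G_\alpha$. A record is $X=(X_1,\dots,X_d)\sim P$, and its observation pattern is $R\in\{0,1\}^d$. The observed subvector is $X_o$, and $Q(x_o)$ is a marginal probability. The *cost* of a missingness mechanism is the expected number of hidden entries per record, that is, $d$ times its missingness rate. The distance $W(P,Q)$ is the least expected Hamming distance between $X\sim P$ and $Y\sim Q$ over all couplings.

## 2 Background

Two rejection sampling attacks are analyzed in [1]. The global attack, in its all-or-nothing form, has cost $(1-1/\Lambda)d$, where $\Lambda=\max Q/P$. The localized attack is discussed in Section 4. Later work treats other ways of handling missing data through bi-level optimization [2]. We know of no earlier lower bound on the cost of hiding an edge.

Liu et al. [3] use Hamming transport to measure coordinate-level corruption. Diakonikolas et al. [4] show that erasure and corruption cause the same minimax error, up to constants, in Gaussian linear regression. In their setting, both competing hypotheses may be erased adversarially. Here the target must explain the data with an innocent mechanism, which is a stronger demand.

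The link between ignorable likelihoods and missing at random (MAR) explanations of a data set is classical [5, 6], as are sequential MAR mechanisms [7]. Coupling one coordinate at a time goes back to Marton [8]. Our random-order argument uses the counting device of Nguyen and Onak [9].

Symmetric binary SCMs on trees are zero-field Ising models. On the $b$-ary tree they have a uniqueness threshold at $b\theta=1$ and a reconstruction (Kesten–Stigum) threshold at $b\theta^2=1$ [10, 11]. We use three known tools: the recursion of Pemantle and Peres [11], Lebowitz's inequality [12], and the influence bound of Berger et al. [13]. Short proofs of the versions we need are included.

## 3 Formulation of the Cover-Up Problem

**Objective of the modeler.** Following [1], the modeler maximizes
$$J(Q')=\mathbb E\log Q'(X_o).$$
Discarding empty records, as [1] does, only rescales $J$. Every distribution factorizes over some DAG, so $Q'$ ranges over all distributions.

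**Goals of the adversary.** A mechanism *disguises* $P$ as a positive distribution $Q$ if
$$\Pr(R=r,\,X_o=x_o)=g_r(x_o)\,Q(x_o),\qquad g_r\ge0,\qquad \sum_r g_r(x_o)=1\ \text{ for every }x. \tag{1}$$
The released data then have exactly the law of samples from $Q$ under a MAR mechanism, so no test on those data can tell the two apart.

A disguise is *matched* if each $g_r$ is constant. The data then appear to be missing completely at random. This is the matching condition of [1].

**Lemma 1 (Disguises and maximizers).**

(a) *If a mechanism disguises $P$ as $Q$, then $Q$ maximizes $J$. It is the only maximizer if $g_{\mathbf 1}>0$ everywhere.*

(b) *For any mechanism and any maximizer $\hat Q$, the imputed record $Y\sim\hat Q(\cdot\mid X_o)$ has law $\hat Q$. Hence the cost is at least $W(P,\hat Q)$, and $\hat Q$ agrees with $P$ on the variables that are never hidden.*

The proof is in Appendix A. Omission can be much more expensive than (b) suggests. For one binary variable with $P(+)=\delta^2$ and $Q(+)=\delta$, we have $W(P,Q)<\delta$, whereas making $Q$ a maximizer costs at least $1-\delta$.

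## 4 Cover-Ups via Sequential Rejection Sampling

Suppose $P/Q$ depends only on the variables in a set $\mathcal V$. Lemma 1 of the arXiv version of [1] and its corollary assert that rejection sampling confined to $\mathcal V$ is matched and makes $Q$ a maximizer. This is false.

For a counterexample, take a chain $u'\to u\to v\to v'$ of noisy copies of a fair bit. Delete the middle edge, and let $\mathcal V=\{u,v\}$. By our Lemma 1(b), $X_{u'}$ and $X_{v'}$ are correlated under every maximizer, but they are independent under $Q$. The argument in [1] fails at the pattern that hides all of $\mathcal V$, where it treats $P-Q/\Lambda$ as a multiple of $Q$.

Rejected records therefore need further masking. The *sequential sampler* visits the variables in a fixed order. At variable $k$, let $p_k$ be the true law of $X_k$ given all earlier values. Let $q_k$ be its law under $Q$ given only the earlier released values. Choose $\epsilon_k\in[0,1]$, depending only on the pattern and released values so far, such that $(1-\epsilon_k)q_k\le p_k$. Release $X_k$ with probability
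$$(1-\epsilon_k)\,q_k(X_k)/p_k(X_k).$$

**Lemma 2 (Sequential rejection sampling).** *This sampler disguises $P$ as $Q$. The disguise is matched if each $\epsilon_k$ depends only on the earlier pattern.*

For $j\ne k$, let the *influence* $I_{jk}$ be the largest total variation distance between $Q(X_k=\cdot\mid x_C)$ and $Q(X_k=\cdot\mid x'_C)$. The maximum is over sets $C$ containing $j$ but not $k$, and over $x_C,x'_C$ that differ only at $j$. Put
$$\kappa=\max_j\sum_{k\neq j}I_{jk},\qquad a=\min_{k,x}Q(x_k\mid x_{-k}).$$

**Theorem 1 (Repaired localized attack).** *If $P,Q$ are positive and $P/Q$ depends only on $x_{\mathcal V}$, then there is a matched disguise of $P$ as $Q$ with $g_{\mathbf 1}\ge1/\Lambda$ and cost at most*
$$(1-1/\Lambda)\,|\mathcal V|\,e^{\kappa/a}.$$

Both proofs are in Appendix A. The guarantee sought in [1] is thus available at a dimension-free cost when $\kappa/a$ is bounded. The next section does not assume bounded total influence.

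## 5 The Price of Hiding an Edge of a Tree

Let $\mathcal G_p$ be a rooted directed tree. The root is a uniform sign, and every other variable is its parent times an independent random sign. The mean of the sign on edge $\{i,j\}$ is $\theta_{ij}\in(0,\theta_*]$, where $\theta_*<1$. Negative means can be removed by relabeling. Then
$$P(x)=2^{-d}\prod_{\{i,j\}}(1+\theta_{ij}x_ix_j),$$
which does not depend on the choice of root.

The graph $\mathcal G_\alpha$ omits an edge $u\to v$ of strength $\rho=\theta_{uv}$. It has two components, the *sides* $T_u\ni u$ and $T_v\ni v$. The KL-optimal target $Q$ is the product of the laws of the two sides, and
$$P=(1+\rho x_ux_v)\,Q. \tag{2}$$
In particular $\mathrm D_{\rm KL}(P\|Q)\le\rho^2$, whatever the size of the tree. We compare three prices:

- $\mathsf{Forge}$ is the minimum of $W(P,Q')$ over all $Q'$ that are Markov relative to $\mathcal G_\alpha$.
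- $\mathsf{Omit}$ is the infimum of the costs of mechanisms for which some maximizer of $J$ is Markov relative to $\mathcal G_\alpha$.
- $\mathsf{Match}$ is the least cost of a matched disguise of $P$ as $Q$.

**The evidence profile.** Fix $w\in\{u,v\}$. For $k\in T_w$, let $t_k=\mathbb E[X_wX_k]$, the product of the edge strengths between $w$ and $k$. For nonempty $B\subseteq T_w$, define
$$\operatorname{corr}(B)=\max\bigl\{\langle\xi,t\rangle:\ \xi\ge0,\ \operatorname{supp}\xi\subseteq B,\ \mathbb E\langle\xi,X\rangle^2=1\bigr\},$$
and let $\xi_B$ be the maximizer. This is the best correlation with $X_w$ attained by a nonnegative linear predictor on $B$. Put $\operatorname{corr}(\emptyset)=0$ and $\xi_\emptyset=0$.

Now give each variable one unit of weight, and spend the weights on the best predictor still available. Formally, start from $\omega(0)=0\in\mathbb R^{T_w}$, set
$$B_w(s)=\{k\in T_w:\omega_k(s)<1\},$$
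and move $\omega$ with velocity $\xi^w(s)=\xi_{B_w(s)}$. There are at most $|T_w|$ phases before $B_w(s)$ is empty. The *evidence profile* is
$$\tau_w(s)=\operatorname{corr}(B_w(s)).$$
It is a right-continuous step function that decreases from $1$ to $0$. Writing $t(A)=\sum_{k\in A}t_k$, the construction gives
$$\int_0^\infty\xi^w_k(s)\,ds=1,\qquad t\bigl(T_w\setminus B_w(s)\bigr)\le\langle\omega(s),t\rangle=\int_0^s\tau_w. \tag{3}$$

**Theorem 2 (Price of a cover-up).** *Let $N=\int_0^\infty\tau_u(s)\tau_v(s)\,ds$. For every tree and every edge,*
$$\frac{\rho N}{15}\ \le\ \mathsf{Forge}\ \le\ \mathsf{Omit}\ \le\ \frac{1024}{(1-\theta_*)^3}\,\rho N.$$
*The upper bound is achieved by a disguise under which $Q$ is the unique maximizer of $J$.*

*Moreover, if some maximizer of $J$ is within total variation distance $\varepsilon$ of $Q$, then the cost is at least*
$$\int_0^\infty\bigl(\tfrac18\rho\,\tau_u\tau_v-2\varepsilon\bigr)_+\,ds.$$

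The constants do not depend on the size, shape or degrees of the tree. In this class, signing the data raises the price of hiding an edge by at most a constant factor.

The lower bounds are proved in Appendix B and the upper bound in Appendix C. The attack releases the least informative variables first and works toward the edge, moving between the sides in an order set by the profiles. Each release on one side slightly biases the other. The adversary removes that bias by rejecting a small fraction of the records. In a rejected record it releases the first side entirely and masks only the second.

**Corollary 3 (A 4/3 law).** *For every tree,*
$$N\le\sqrt{3/2}\;\|t_{T_u}\|_{4/3}\,\|t_{T_v}\|_{4/3}.$$

The proof is in Appendix D. An edge can therefore be cheap to hide even when the correlations on both sides fail to be summable.

## 6 Phase Transitions on Regular Trees

Let each side be a complete $b$-ary tree of depth $n\ge1$, rooted at its endpoint of the deleted edge, with $b\ge2$ and all strengths equal to $\theta$. Then $d\asymp b^n$. In this section, implied constants depend only on $b$, $\theta$ and $\theta_*$.

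**Theorem 4 (Phase diagram).** *Both $\mathsf{Omit}/\rho$ and $\mathsf{Forge}/\rho$ have the following orders.*

| Edge strength | Entries per record |
|---|---|
| $\theta<b^{-3/4}$ | $1$ |
| $\theta=b^{-3/4}$ | $\log d$ |
| $b^{-3/4}<\theta<b^{-1/2}$ | $d^{\,3/2+2\log_b\theta}$ |
| $\theta=b^{-1/2}$ | $\sqrt{d/\log d}$ |
| $\theta>b^{-1/2}$ | $d^{\,1+\log_b\theta}$ |

*In contrast, $\mathsf{Match}/\rho$ is bounded in $n$ if and only if $b\theta<1$. For $b\theta>1$ it is $\Omega(d^{\,1+\log_b\theta})$.*

The proof is in Appendix D. Below the Kesten–Stigum threshold, the transition has a simple interpretation. The variables at depth at least $\ell$ on one side reveal a bias of order $(b\theta^2)^{\ell/2}$. Correcting the other side down to depth $\ell$ costs order $(b\theta)^\ell$ per unit of bias when $b\theta>1$. The product is $(b^{3/2}\theta^2)^\ell$.

For $1/b<\theta<b^{-3/4}$, a bounded number of omissions fools the modeler, while every matched attack on $Q$ needs polynomially many. The theorem also shows that the exponent $4/3$ in Corollary 3 cannot be raised to any $p>4/3$: take $b^{-3/4}<\theta<b^{-1/p}$.

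## 7 Conclusion

On symmetric binary trees, the cost of hiding an edge is governed by the overlap of the evidence profiles of its endpoints, and omission is as cheap as forgery up to a constant factor. Several questions remain: (1) does this equivalence hold for asymmetric channels, larger alphabets, or graphs with undirected cycles, (2) can the dependence on $\theta_*$ be removed, and (3) is there a formula for $\mathsf{Match}$ on a general tree?

## A Disguises and Sequential Rejection Sampling

**Proof of Lemma 1.** (a) By $\log z\le z-1$ and (1),
$$J(Q')-J(Q)\le\mathbb E\frac{Q'(X_o)}{Q(X_o)}-1=\sum_xQ'(x)\sum_rg_r(x_o)-1=0.$$
Equality forces $Q'(X_o)=Q(X_o)$ almost surely. If $g_{\mathbf 1}>0$, every $x$ occurs as a complete record, so $Q'=Q$.

(b) A maximizer has $\hat Q(X_o)>0$ almost surely. If $\mathbb E_{\hat Q}f=0$, then $(1+zf)\hat Q$ is a distribution for small $|z|$. Differentiating $J$ at $z=0$ gives $\mathbb Ef(Y)=0$. Hence $Y\sim\hat Q$. The other claims follow because $Y_o=X_o$. ∎

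**Proof of Lemma 2.** Given all earlier values and decisions, $X_k$ has law $p_k$. It is therefore released with value $z$ with probability $(1-\epsilon_k)q_k(z)$, and hidden with probability $\epsilon_k$. These probabilities depend only on the visible history. Multiplying them gives (1) with
$$g_r(x_o)=\prod_{k:r_k=1}(1-\epsilon_k)\prod_{k:r_k=0}\epsilon_k.$$
Summing out the decisions from last to first gives $\sum_rg_r=1$. If the $\epsilon_k$ depend only on the pattern, then $g_r$ is constant. ∎

We will repeatedly use *splitting*. If $P=\lambda P_1+(1-\lambda)P_2$, assign a record $x$ to the first part with probability $\lambda P_1(x)/P(x)$. Disguising each part as $Q$ then disguises $P$ as $Q$. The costs and the functions $g_r$ are averaged, so matching is preserved.

**Proof of Theorem 1.** We may assume $\Lambda>1$. Split $P=Q/\Lambda+(1-1/\Lambda)P^*$, and release the first part in full. The ratio $P^*/Q$ depends only on $x_{\mathcal V}$.

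On the second part, hide $\mathcal V$ and visit the other variables in uniformly random order. With $H\supseteq\mathcal V$ the set hidden so far, use
$$\epsilon_k=\min\Bigl\{1,\ a^{-1}\sum_{j\in H}I_{jk}\Bigr\}.$$
If $O$ is the set released so far, then $p_k=Q(X_k=\cdot\mid x_O,x_H)$, and $q_k$ is an average of such laws over $x_H$. Hence $|p_k(z)-q_k(z)|\le\sum_{j\in H}I_{jk}$. Since $q_k(z)\ge a$, the choice of $\epsilon_k$ is admissible. By Lemma 2, each order gives a matched disguise, and so does their mixture.

For a fixed order and $k\notin\mathcal V$,
$$\Pr(k\text{ hidden})\le\sum_{j\text{ before }k}\Pr(j\text{ hidden})\,I_{jk}/a.$$
Iterating bounds the cost by the sum of $\prod_{i=1}^m(I_{j_{i-1}j_i}/a)$ over chains with $j_0\in\mathcal V$ and with $j_1,\dots,j_m\notin\mathcal V$ visited in that order. A given chain is correctly ordered with probability $1/m!$. The cost on the second part is thus at most $|\mathcal V|\sum_{m\ge0}(\kappa/a)^m/m!$. ∎

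## B The Lower Bounds

Let $\psi(z)=\max\{-2,\min\{2,z\}\}$.

**Lemma 3 (Clipping).** *Let $Z=\langle\xi,X\rangle$, where $\xi\ge0$ is supported on $T_w$ and $\mathbb EZ^2=1$. Then $\mathbb E[X_w\psi(Z)]\ge\frac34\mathbb E[X_wZ]$.*

**Proof.** Any four vertices of a tree, with repetitions allowed, can be paired so that the two connecting paths share no edge. Indeed, a pairing of least total length has this property. The products along these two paths are independent, so the fourth moment equals one of the three terms on the right of
$$\mathbb E[X_wX_iX_jX_k]\le t_i\,\mathbb E[X_jX_k]+t_j\,\mathbb E[X_iX_k]+t_k\,\mathbb E[X_iX_j].$$
All three terms are nonnegative, so the inequality holds. It gives $\mathbb E[X_wZ^3]\le3\,\mathbb E[X_wZ]$.

Generate $T_w$ outward from $w$. Each variable copies its predecessor with probability equal to the edge strength, and is otherwise a fresh uniform sign. With this randomness fixed, $Z$ is nondecreasing in $X_w$. Hence $\mathbb E[X_wg(Z)]\ge0$ for every nondecreasing $g$. The function $g(z)=\psi(z)-z+z^3/12$ is nondecreasing, so
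$$\mathbb E[X_w\psi(Z)]\ge\mathbb E[X_wZ]-\tfrac1{12}\mathbb E[X_wZ^3]\ge\tfrac34\mathbb E[X_wZ].\qquad∎$$

**Proof of the lower bounds in Theorem 2.** For $s_0\in[0,\infty]$, define
$$\phi(x)=\int_0^{s_0}\psi\bigl(\langle\xi^u(s),x\rangle\bigr)\,\psi\bigl(\langle\xi^v(s),x\rangle\bigr)\,ds.$$
Flipping $x_k$ for $k\in T_w$ changes the integrand by at most $4\xi_k^w(s)$. By (3), $\phi$ is $4$-Lipschitz in the Hamming metric. The sides are independent under $Q$, so (2) and Lemma 3 give
$$\mathbb E_P\phi-\mathbb E_Q\phi=\rho\,\mathbb E_Q[X_uX_v\phi]\ge\frac9{16}\rho\int_0^{s_0}\tau_u\tau_v. \tag{4}$$
Taking $s_0=\infty$ yields $W(P,Q)\ge9\rho N/64$.

Let $Q'$ be Markov relative to $\mathcal G_\alpha$. Its sides are independent, so coupling them separately gives
$$W(Q,Q')\le W(P_{T_u},Q'_{T_u})+W(P_{T_v},Q'_{T_v})\le W(P,Q').$$
Thus $W(P,Q)\le2W(P,Q')$, and $\mathsf{Forge}\ge9\rho N/128\ge\rho N/15$. Lemma 1(b) gives $\mathsf{Omit}\ge\mathsf{Forge}$.

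Finally, suppose a maximizer $\hat Q$ is within $\varepsilon$ of $Q$. Since $|\phi|\le4s_0$, replacing $Q$ by $\hat Q$ on the left of (4) loses at most $8\varepsilon s_0$. By Lemma 1(b), the cost is at least $\int_0^{s_0}(\frac9{64}\rho\tau_u\tau_v-2\varepsilon)$. The integrand is nonincreasing, so optimizing $s_0$ proves the claim. ∎

## C The Attack

### C.1 Linear predictors are nearly optimal

The following is a version of the estimate of [11] with an explicit constant.

**Lemma 4.** *For $B\subseteq T_w$, we have $\|\mathbb E[X_w\mid X_B]\|_{L^2}\le2\operatorname{corr}(B)$.*

**Proof.** Root $T_w$ at $w$, and let $B_k$ be the part of $B$ in the subtree of $k$. Define
$$F_\theta(z)=\frac{\theta^2z}{1+(1-\theta^2)z},$$
which is concave and increasing on $[0,\infty]$. Put $\nu_k=\infty$ if $k\in B$. Otherwise put $\nu_k=\sum_jF_{\theta_{kj}}(\nu_j)$, summing over the children of $k$.

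*Linear prediction.* If $\nu_k>0$, there is a nonnegative linear combination $Z_k$ of $X_{B_k}$ with
$$\mathbb E[Z_k\mid X_k]=X_k,\qquad \mathbb E(Z_k-X_k)^2=1/\nu_k.$$
For $k\in B$, take $Z_k=X_k$. Otherwise, by induction, the statistics $Z_j/\theta_{kj}$ of the children with $\nu_j>0$ are independent and unbiased given $X_k$. Their mean squared errors are
$$(1+1/\nu_j)/\theta_{kj}^2-1=1/F_{\theta_{kj}}(\nu_j).$$
Their inverse-variance weighted average is the required $Z_k$. It follows that $\operatorname{corr}(B)^2\ge\nu_w/(1+\nu_w)$.

*Optimal prediction.* Let $m_k=\mathbb E[X_k\mid X_{B_k}]$ and $G(m)=m\operatorname{artanh}m$. We show by induction that $\mathbb EG(m_k)\le3\nu_k$. This is trivial for $k\in B$.

For $k\notin B$, we have $\mathbb E[X_k\mid X_{B_j}]=\theta_{kj}m_j$, and Bayes' rule gives
$$\operatorname{artanh}m_k=\sum_j\operatorname{artanh}(\theta_{kj}m_j).$$
Multiplying by $X_k$ and taking expectations gives $\mathbb EG(m_k)=\sum_j\mathbb EG(\theta_{kj}m_j)$.

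The function $m/\operatorname{artanh}m+m^2/3$ is nonincreasing on $(0,1)$. Indeed, at $m=\tanh z$ its derivative is
$$\frac{z-\sinh z\cosh z}{z^2}+\frac23\tanh z\le-\frac23z+\frac23z=0.$$
Comparing its values at $\theta m$ and $m$ gives
$$\frac{\theta^2}{G(\theta m)}\ge\frac1{G(m)}+\frac{1-\theta^2}{3},$$
that is, $G(\theta m)\le3F_\theta(G(m)/3)$. By evenness and continuity, this holds on $[-1,1]$. Jensen's inequality completes the induction.

Since $m^2\le G(m)$, we conclude that
$$\mathbb Em_w^2\le\min\{1,3\nu_w\}\le\frac{4\nu_w}{1+\nu_w}.\qquad∎$$

### C.2 Covering up one side

For a positive distribution $\pi$ and a function $f\ge0$, let $\Gamma_\pi(f)$ be $\mathbb E_\pi f$ times the least cost of disguising $f\pi/\mathbb E_\pi f$ as $\pi$. Put $\Gamma_\pi(0)=0$. Constant functions have $\Gamma_\pi(f)=0$, and splitting gives
$$\Gamma_\pi(f+f')\le\Gamma_\pi(f)+\Gamma_\pi(f'). \tag{5}$$
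If $\mathbb E_\pi[f\mid X_B]$ is constant, then $X_B$ already has the target law. Releasing it and disguising each conditional law gives
$$\Gamma_\pi(f)\le\mathbb E_\pi\,\Gamma_{\pi(\cdot\mid X_B)}(f). \tag{6}$$

We also need the influence bound. For distinct $j,k\notin C$ on the same side,
$$0\le Q(X_k=+\mid x_C,X_j=+)-Q(X_k=+\mid x_C,X_j=-)\le\prod_{e\in\operatorname{path}(j,k)}\theta_e. \tag{7}$$
The difference vanishes if the path meets $C$. Otherwise the path is conditionally a Markov chain, whose steps have the form
$$\mathbb E_Q[X_{i'}\mid X_i,x_C]=\tanh(z+X_i\operatorname{artanh}\theta_{ii'}) \tag{8}$$
for some $z$ determined by $x_C$. This is affine in $X_i\in\{\pm1\}$ with slope in $[0,\theta_{ii'}]$. The slopes multiply along the path, which proves (7).

**Lemma 5 (One-sided cover-up).** *Let $A\subseteq T_u$, and let $\pi$ be the law of $X_A$ under $Q$ given any values of all other variables. If $f\ge0$ depends only on $x_u$, then*
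$$\Gamma_\pi(f)\le L\,t(A)\,\mathbb E_\pi f,\qquad L=\frac4{(1-\theta_*)^2}.$$
*The same holds with $v$ in place of $u$.*

**Proof.** If $u\notin A$, then $f$ is constant. Otherwise, by (5) and sign symmetry, it suffices to disguise $\pi^+=\pi(\cdot\mid X_u=+)$ as $\pi$ at cost $L\,t(A)$.

Run the sequential sampler on $A$ in order of distance from $u$, with $\epsilon_u=1$ and
$$\epsilon_k=1-p_k(-)/q_k(-)\qquad(k\ne u).$$
We claim that these choices are admissible and that every hidden value is $+$. Suppose this holds before $k$, with released set $O$ and hidden set $H\ni u$. Then $p_k=\pi(X_k=\cdot\mid x_O,X_H=+)$ depends only on the visible history. By (7), $p_k(-)\le q_k(-)$. Hence $\epsilon_k$ is admissible, and the value $-$ is always released. This proves the claim.

Fix $k\ne u$, and let $j$ be its neighbor toward $u$. If $j\notin H$, then the value of $j$ is known and $j$ separates $k$ from $H$. In that case $\epsilon_k=0$.

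If $j\in H$, put $\zeta=\pi(X_j=-\mid x_O)$ and $e_\pm=\pi(X_k=-\mid x_O,X_j=\pm)$. Then $p_k(-)=e_+$ and $q_k(-)=e_++\zeta(e_--e_+)$. By (8),
$$\frac{e_-}{e_+}\le\Bigl(\frac{1+\theta_{jk}}{1-\theta_{jk}}\Bigr)^2,\qquad\text{so}\qquad \epsilon_k\le\zeta\Bigl(\frac{e_-}{e_+}-1\Bigr)\le L\theta_{jk}\zeta.$$

Consider the sampler modified to hide everything from $k$ onward. It is still a disguise, so its imputed record $Y$ has law $\pi$ by Lemma 1. Since hidden values are $+$,
$$\mathbb E[\mathbf 1_{j\in H}\,\zeta]=\Pr(Y_j=-)-\Pr(X_j=-)=\pi(X_j=-)-\pi^+(X_j=-)\le t_j.$$
The last step follows from (7), and is trivial for $j=u$. Therefore $\Pr(k\text{ hidden})\le L\theta_{jk}t_j=Lt_k$. This bound also holds for $k=u$. Summing over $A$ finishes the proof. ∎

### C.3 Proof of the upper bound in Theorem 2

All expectations in this proof are under $Q$.

*The schedule.* Let $s_{w,\ell}=\min\{s:\tau_w(s)\le2^{-\ell}\}$, so that $s_{w,0}=0$. Choose $\ell^*$ such that $B_w(s_{w,\ell^*})=\emptyset$ on both sides. For $0\le\ell<\ell^*$, stage $(w,\ell)$ enlarges the released part of $T_w$ from $B_w(s_{w,\ell+1})$ to $B_w(s_{w,\ell})$. Execute the stages in decreasing order of $s_{w,\ell+1}$, breaking ties by decreasing $\ell$. Number them $i=1,2,\dots$ in this order.

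Let $\mathcal F_i$ be generated by the variables scheduled in the first $i$ stages. Put
$$m_i=\mathbb E[X_u\mid\mathcal F_i],\qquad m_i'=\mathbb E[X_v\mid\mathcal F_i],\qquad\Delta_i=|m_i-m_{i-1}|+|m'_i-m'_{i-1}|.$$
Only one of $m_i,m_i'$ can move at each stage. Let $S_i$ be the sum of $\Delta_j$ over the stages $j\le i$ on the same side as stage $i$. Let $A_i$ be the part of the *opposite* side that is unreleased at stage $i$. We first show that
$$\sum_it(A_i)\,\mathbb ES_i\le32N. \tag{9}$$

Suppose stage $i$ is $(v,\ell)$. Orthogonality of martingale increments and Lemma 4 give $\mathbb E\Delta_i\le\|m'_i\|_{L^2}\le2\cdot2^{-\ell}$. Earlier stages on this side have larger $\ell$, so $\mathbb ES_i\le4\cdot2^{-\ell}$.

The released part of $T_u$ is some $B_u(s_{u,j})$, where either $j=0$ or stage $(u,j-1)$ is still to come. In both cases $s_{u,j}\le s_{v,\ell+1}$. By (3), $t(A_i)\le\int_0^{s_{v,\ell+1}}\tau_u$. The stages on side $v$ therefore contribute at most
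$$4\int_0^\infty\tau_u(s)\sum_{\ell\ge0:\ 2^{-\ell-1}<\tau_v(s)}2^{-\ell}\,ds\le16N.$$
The same holds for side $u$, which proves (9).

*The rejection rule.* Put $\eta=(1-\theta_*)/8$, and define
$$c_i=1-\eta-2\rho\sum_{j\le i}\Delta_j,\qquad h_i=c_i+\rho(X_u-m_i)(X_v-m'_i).$$
Let $E_i\in\mathcal F_i$ be the event that $\rho S_j\le\eta$ for all $j\le i$. The function $\mathbf 1_{E_i}h_i$ will be the density, relative to $Q$, of the records still following the schedule after stage $i$.

On $E_i$ we have $c_i\ge1-5\eta$, $\rho|m_i|\le\eta$ and $\rho|m'_i|\le\eta$. Hence on $E_i$,
$$h_i\ge1-5\eta-\rho(1+|m_i|)(1+|m'_i|)\ge1-\rho-8\eta\ge0.$$

Write $\Gamma_i=\Gamma_{Q(\cdot\mid\mathcal F_i)}$. We claim that
$$\mathbb E[\mathbf 1_{E_{i-1}}\Gamma_{i-1}(h_{i-1})]\le\mathbb E[\mathbf 1_{E_i}\Gamma_i(h_i)]+\frac{L\rho}{\eta}\,t(A_i)\,\mathbb ES_i. \tag{10}$$
By symmetry, suppose stage $i$ is on side $v$, so that $m_i=m_{i-1}$. Independence of the sides gives
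$$\mathbb E[h_{i-1}\mid\mathcal F_{i-1},X_{T_v}]=c_{i-1}.$$
By (6), the left side of (10) is therefore at most $\mathbb E[\mathbf 1_{E_{i-1}}\Gamma_i(h_{i-1})]$.

On $E_{i-1}$, write $h_{i-1}=\mathbf 1_{E_i}h_i+f_i$, where $f_i$ is the rejected part. There are two cases.

- On $E_i$, we have $f_i=2\rho\Delta_i+\rho(X_u-m_i)(m'_i-m'_{i-1})\ge0$. Its mean given $\mathcal F_i$ and $X_{T_v}$ is $2\rho\Delta_i\le\rho S_i/\eta$.
- On $E_{i-1}\setminus E_i$, we have $f_i=h_{i-1}\ge0$. Its mean given $\mathcal F_i$ and $X_{T_v}$ is $c_{i-1}\le1<\rho S_i/\eta$.

In both cases this mean is $\mathcal F_i$-measurable. By (6), we may release the rest of $T_v$ in the rejected records. After that, $f_i$ depends only on $X_u$, and Lemma 5 gives
$$\Gamma_i(f_i)\le L\,t(A_i)\,\rho S_i/\eta.$$
Together with (5), this proves (10).

*The total cost.* After the last stage every variable is released, so $\Gamma_i(h_i)=0$ on $E_i$. Summing (10) and applying (9) gives
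$$\Gamma_Q(h_0)\le\frac{32L\rho N}{\eta}=\frac{1024\,\rho N}{(1-\theta_*)^3}.$$
Finally, $P=\eta Q+h_0Q$ by (2). Releasing the part $\eta Q$ in full yields a disguise of cost $\Gamma_Q(h_0)$ with $g_{\mathbf 1}\ge\eta$. By Lemma 1(a), $Q$ is the unique maximizer. ∎

## D Evaluating the Price

**Proof of Corollary 3.** Fix a side and put $M=\int\tau_w^2$. By Cauchy–Schwarz, it suffices to show that $M\le\sqrt{3/2}\,\|t\|_{4/3}^2$, where $t=t_{T_w}$.

All weights and correlations are nonnegative, so
$$\|\omega(s)\|_2\le\|\langle\omega(s),X\rangle\|_{L^2}\le s.$$
Let $s(y)$ be the length of $\{s:\tau_w(s)>y\}$, and let $\bar\omega=\int_0^1\omega(s(y))\,dy$. By (3) and Fubini's theorem,
$$\langle\bar\omega,t\rangle=M,\qquad\int_0^1y\,s(y)\,dy=M/2.$$
Expand $\bar\omega_k^4$ as a fourfold integral, and bound the two factors with the smallest integration variables by $1$. This gives
$$\|\bar\omega\|_4^4\le12\iint_{y<y'}y^2\,\langle\omega(s(y)),\omega(s(y'))\rangle\le12\iint_{y<y'}y\,s(y)\,y's(y')=\tfrac32M^2.$$
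Hölder's inequality now yields $M\le(3/2)^{1/4}M^{1/2}\|t\|_{4/3}$. ∎

**Proof of Theorem 4.** *Omission and forgery.* Let $Z_\ell$ be the sum of the variables at depth $\ell$ on side $w$. Its variance is
$$\sigma_\ell^2=b^\ell\Bigl(1+\frac{b-1}{b}\sum_{h=1}^{\ell}(b\theta^2)^h\Bigr).$$
Let $B$ consist of all vertices of depth at least $\ell$. A vertex $k$ at depth $\ell+i$ satisfies
$$\mathbb E[X_kX_w]=\theta^{\ell+i},\qquad\mathbb E[X_kZ_\ell]=\theta^i\sigma_\ell^2/b^\ell.$$
The ratio does not depend on $k$. Hence the projection of $X_w$ on the span of $X_B$ is a positive multiple of $Z_\ell$, and $\langle\xi_B,X\rangle=Z_\ell/\sigma_\ell$.

The profile therefore uses up the levels one at a time. Level $\ell$ lasts for time $\sigma_\ell$, during which $\tau_w=(b\theta)^\ell/\sigma_\ell$. Thus
$$N=\sum_{\ell=0}^n\frac{(b\theta)^{2\ell}}{\sigma_\ell},\qquad
\frac{(b\theta)^{2\ell}}{\sigma_\ell}\asymp
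\begin{cases}(b^{3/2}\theta^2)^\ell,&b\theta^2<1,\\ b^{\ell/2}/\sqrt{\ell+1},&b\theta^2=1,\\ (b\theta)^\ell,&b\theta^2>1.\end{cases}$$
Summing and applying Theorem 2 gives the table.

*Matched attacks, upper bound.* Suppose $b\theta<1$. By (7), $\kappa\le(b+1)\theta/(1-b\theta)$. Each vertex has at most $b+1$ neighbors, so $a\ge\frac12\bigl(\frac{1-\theta}{1+\theta}\bigr)^{b+1}$. Theorem 1, with $\mathcal V=\{u,v\}$ and $1-1/\Lambda=\rho$, gives $\mathsf{Match}=O(\rho)$.

*Matched attacks, lower bound.* Under a matched disguise, the pattern $R$ and the imputed record $Y$ have joint law $g_rQ(y)$, so they are independent. Let
$$D(x)=\sum_{k\in T_u}x_k-\sum_{k\in T_v}x_k.$$
If $H$ is the hidden set, then $D(X)\ge D(Y)-2|H|$. For $\lambda>0$, independence and Jensen's inequality give
$$\mathbb E_Pe^{\lambda D}\ge e^{-2\lambda\mathbb E|H|}\,\mathbb E_Qe^{\lambda D}.$$
By (2), the left side equals $(1-\rho m^2)\,\mathbb E_Qe^{\lambda D}$, where $m$ is the mean of $X_u$ under $Q$ tilted by $e^{\lambda D}$. Therefore
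$$\mathsf{Match}\ge\frac{\rho m^2}{2\lambda}. \tag{11}$$
Summing out the levels from the leaves gives $m=\tanh z_n$, where $z_0=\lambda$ and
$$z_{i+1}=\lambda+b\operatorname{artanh}(\theta\tanh z_i)\ge\lambda+b\theta\tanh z_i.$$

Suppose $b\theta>1$, and take $\lambda=(b\theta)^{-n}$. Since $(\tanh z)^{-2}\le1+z^{-2}$, we have $z_{i+1}^{-2}\le(b\theta)^{-2}(1+z_i^{-2})$. Hence
$$m^{-2}\le1+z_n^{-2}\le1+\sum_{i\ge0}(b\theta)^{-2i}.$$
By (11), $\mathsf{Match}=\Omega(\rho(b\theta)^n)$.

Suppose $b\theta=1$, and fix $\lambda$. Then $z_n$ increases to a finite limit $z$ with $z\ge\lambda+\tanh z\ge\lambda+z-z^3/3$. Thus $z\ge(3\lambda)^{1/3}$, and (11) gives
$$\liminf_{n\to\infty}\frac{\mathsf{Match}}{\rho}\ge\frac{\tanh^2\bigl((3\lambda)^{1/3}\bigr)}{2\lambda}.$$
The right side tends to infinity as $\lambda\downarrow0$. ∎
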